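\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Rs}{R^{*}_{\mathrm{sub}}}

\begin{document}
\title{The Exact Rate of Multi-User Linearly Separable Computing with Subpacketization, for Large Libraries or Full Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed computing in which $L$ users request linear combinations of $K$ subfunction outputs, and every server computes at most $M$ subfunctions and reaches at most $\Delta$ users. Namboodiri, Peter, Malak, and Elia showed that, for linear schemes over the reals that do not split the outputs, the optimal worst-case rate is $LK/(\Delta+M-1)$ under divisibility conditions. We allow the outputs to be split, with no limit on the number of subpackets or servers, and determine the optimal worst-case rate exactly in two regimes. If $\Delta<L$ and $K$ exceeds an explicit threshold, polynomial in $\Delta$ and $M$, the rate equals the cut-set bound $LK/(\Delta M)$, with no lower-order term. If $\Delta=L\le K$, it equals $\max\{L,\,L-1+(K-L+1)/M\}$. Both results hold over every field without divisibility conditions, and both are attained by zero-error linear schemes of finite length. The converses cover all schemes over finite fields and all linear schemes over infinite fields.
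\end{abstract}

\section{Introduction}
When many users need linear combinations of the same expensive subfunctions, a transmission can save communication in two ways: it can aggregate several subfunction outputs, and it can serve several users. The model of \cite{MU} asks how these savings combine. There are $L$ users and $K$ subfunctions, and the requested combinations are the rows of a demand matrix $\D\in\F^{L\times K}$. A server computes at most $M$ subfunctions and transmits to at most $\Delta$ users. The rate is the total amount of transmitted data, measured in subfunction outputs, for the worst $\D$.

Delivering every output separately to every user costs $LK$. The scheme of \cite{MU} divides this by $\Delta+M-1$ when $\Delta\mid L$ and $(\Delta+M-1)\mid K$. Over the reals this is optimal among linear schemes that treat an output as an indivisible symbol. Once the outputs may be split into subpackets, that converse no longer applies. What remains is the cut-set bound $LK/(\Delta M)$, which holds because a transmission concerns at most $\Delta M$ entries of $\D$. Equality in this bound leaves no room for waste: each transmitted symbol must involve $M$ outputs and reach $\Delta$ users, and the symbols that connect an output to a user must total exactly the size of that output. We show that, for large $K$, equality can be achieved whenever $\Delta<L$, and we find the exact excess when $\Delta=L$.

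\subsection{Related Works}
The closest works are \cite{MU} and its single-user predecessor \cite{SU}, in which one user requests all $L$ functions. The latter setting is equivalent to $\Delta=L$, and the rate achieved there is $\min\{K,L\lceil K/(L+M-1)\rceil\}$. Both works exclude subpacketization. Earlier multi-user schemes use covering codes \cite{KE1} and tilings of the demand matrix \cite{KE2}. Subpacketization has been studied for a single receiver, under cyclic assignments \cite{YA,WSJC,HWS,MK} and under assignments prescribed in advance \cite{ZW,XG}. In particular, \cite{XG} characterizes the linear capacity of a prescribed network variationally, and evaluates it in several regimes for MDS demands on cyclic networks. These works do not determine the rate when the assignment and the connectivity are free.

Several of our tools have precedents. Exterior powers underlie the regenerating codes of \cite{EM,DLW}. Coding across subpackets to shorten transmissions appears in \cite{YA}. We also use the partition of constant-weight words from \cite{GS} and the product-of-determinants argument of \cite{KM}. Adding one symbol onto another is reminiscent of piggybacking \cite{RSR}. The converses use a standard cut-set argument \cite{AFKZ} and a chain-rule argument in the manner of Shearer's lemma \cite{CGFS}.

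\subsection{Our Contributions}
All statements concern the model with subpacketization and an unrestricted number of servers.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is that the rate $LK/(\Delta M)$ is achievable for every demand over every field, provided that $\Delta<L$ and $K\ge K_0$. Here $K_0=O(\Delta^6(M+\log\Delta)^3)$ depends neither on $L$ nor on the field. We first build a code for a block of columns whose only waste lies in a small set of messages. We then add these messages onto messages of other blocks, which removes the waste entirely.
\item For $\Delta=L\le K$, we give a scheme (Theorem~\ref{thm:basic}) and a converse (Theorem~\ref{thm:conv}) that meet at $\max\{L,L-1+(K-L+1)/M\}$. This solves the subpacketized version of the problem in \cite{SU}.
\item Together, these results give the optimal rate for every $(L,M,\Delta)$ and all large $K$ (Corollary~\ref{cor:exact}). Optimality is among all schemes over finite fields, and among linear schemes over infinite fields. Some threshold on $K$ is necessary: the cut-set bound is not attained when $L=\Delta+1\le K<\Delta^2(M-1)$.
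\end{itemize}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$. The dual of a vector space $Q$ is $Q^*$, and its $j$-th exterior power is $\Lambda^jQ$. For vectors $v_k$ and an index set $S$, $v_S$ is the wedge product of the $v_k$, $k\in S$, in increasing order. The symbol $\pm$ marks a sign whose value plays no role.

\section{System Model}
Let $M\le K$ and $\Delta\le L$. The output $f_k=f_k(W_k)$ of subfunction $k\in[K]$ is an arbitrary vector in $\F^B$, where $B$ is the number of subpackets.

\textit{Demand phase:} User $\ell\in[L]$ requests $F_\ell=\sum_{k}d_{\ell,k}f_k$, and the master node learns $\D=[d_{\ell,k}]\in\F^{L\times K}$.

\textit{Computing phase:} The master gives server $z\in[N]$ a set $S_z\subseteq[K]$ with $|S_z|\le M$. The server computes $f_k$ for $k\in S_z$.

\textit{Communication phase:} Server $z$ sends a function $x_z\in\F^{r_z}$ of these outputs to a set $T_z$ of at most $\Delta$ users. Every user must recover its request without error. Over a finite field, encoders and decoders are arbitrary. Over an infinite field, they are required to be linear.

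The rate of a scheme is $\frac1B\sum_z r_z$. Let $R^*_{\D}$ be the infimum of the rate over all $B$, all $N$, and all schemes for $\D$, and let
\[
\Rs(K,L,M,\Delta)=\sup_{\D}R^*_{\D}.
\]
As in \cite{MU}, $N$ is unconstrained and the assignment may depend on $\D$. The optimal rate of \cite{MU} results from restricting to linear schemes with $B=1$. We call $R$ \emph{achievable} if every $\D$ has a linear scheme of rate at most $R$.

In a linear scheme we may give each symbol its own server, and we call that symbol a \emph{message}. The outputs then lie in a $B$-dimensional space $V$, and
\begin{equation}\label{eq:lin}
x_z=\sum_{k\in S_z}a_{z,k}(f_k),\qquad F_\ell=\sum_{z:\,\ell\in T_z}x_z\,c_{z,\ell},
\end{equation}
with encoding forms $a_{z,k}\in V^*$, which may be zero, and \emph{decoding vectors} $c_{z,\ell}\in V$. A \emph{relaxed scheme} satisfies \eqref{eq:lin} and $|T_z|\le\Delta$, but may have $|S_z|>M$.

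\section{Achievability Results}
In this section we may assume that $\F$ is infinite. Indeed, a linear scheme over the algebraic closure of a finite field $\F$ is defined over an extension of some finite degree $e$. Since $\D$ has entries in $\F$, writing each symbol as $e$ symbols of $\F$ gives a linear scheme over $\F$ with the same rate.

\begin{lem}\label{lem:split}
(a) A relaxed scheme yields a linear scheme of rate $\frac1B\sum_z\max\{1,|S_z|/M\}$.

(b) If $R$ is achievable for $L'$ users and $L\ge L'$, then $LR/L'$ is achievable for $L$ users, with the same $K$, $M$, and $\Delta$.
\end{lem}
\begin{proof}
(a) Run $M$ copies of the scheme. Message $z$ becomes $\sum_{k\in S_z}\xi_k$, where $\xi_k\in\F^M$ depends only on $f_k$. If $s=|S_z|\le M$, send these $M$ symbols. Otherwise, arrange $S_z$ on a cycle and let $I_1,\dots,I_s$ be its intervals of length $M$. Choose $q_1,\dots,q_s\in\F^M$ with any $M$ of them independent. Each $k$ lies in $M$ intervals, so $\xi_k=\sum_{j:\,k\in I_j}\xi_{k,j}q_j$ for unique scalars $\xi_{k,j}$. The $s$ symbols $\sum_{k\in I_j}\xi_{k,j}$ determine $\sum_k\xi_k$, and each involves $M$ outputs.

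(b) Arrange the users on a cycle and take a scheme for each of the $L$ intervals of $L'$ users. By repetition, these schemes may be given a common space $V$. Take $f_k\in V\otimes\F^{L'}$, and choose forms $q_1,\dots,q_L$ on $\F^{L'}$ with any $L'$ of them independent. Interval $j$ runs its scheme on the vectors $(\mathrm{id}\otimes q_j)f_k$. User $\ell$ learns $(\mathrm{id}\otimes q_j)F_\ell$ for $L'$ values of $j$, and hence learns $F_\ell$.
\end{proof}

Our first scheme applies to all parameters.

\begin{thm}\label{thm:basic}
Over every field, the rate
\begin{equation}\label{eq:basic}
\frac{L}{\Delta}\max\Big\{\Delta,\ \Delta-1+\frac{K-\Delta+1}{M}\Big\}
\end{equation}
is achievable. This rate is at most $L+LK/(\Delta M)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:split}(b), we may take $L=\Delta$. If $K<L+M-1$, append zero outputs until $K=L+M-1$, which does not change \eqref{eq:basic}. (The theorem therefore also holds for $K<M$.) Put $n=K-L\ge M-1$.

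Let $Q$ be the quotient of $\F^K$ by an $L$-dimensional subspace containing the rows of $\D$, and let $v_k\in Q$ be the image of the $k$-th unit vector. Then $\sum_kd_{\ell,k}v_k=0$ for every $\ell$. After relabeling, $v_1,\dots,v_n$ form a basis of $Q$. Regard each $f_k$ as a linear form on $\Lambda^{M-1}Q$, so that $B=\binom n{M-1}$, and define
\[
x(k_1,\dots,k_M)=\sum_{i=1}^M(-1)^{i-1}f_{k_i}\big(v_{k_1}\wedge\dots\wedge\widehat{v_{k_i}}\wedge\dots\wedge v_{k_M}\big),
\]
where the hat denotes omission. This expression is alternating in its arguments. Send it to all users, once for each $M$-subset of $[K]$ with at least $M-1$ elements in $[n]$.

For $J=\{j_1<\dots<j_{M-1}\}\subseteq[n]$, user $\ell$ computes
\[
\sum_{k=1}^Kd_{\ell,k}\,x(k,j_1,\dots,j_{M-1})=F_\ell(v_J).
\]
The equality holds because every term with $i>1$ acquires the factor $\sum_kd_{\ell,k}v_k=0$. The $v_J$ form a basis of $\Lambda^{M-1}Q$, so the user recovers $F_\ell$. The rate is
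\[
\frac{\binom nM+L\binom n{M-1}}{\binom n{M-1}}=L-1+\frac{K-L+1}{M}.\qedhere
\]
\end{proof}

\begin{example}
Let $K=4$ and $L=\Delta=M=2$, with $F_1=f_3-f_1-f_2$ and $F_2=f_4-f_1-\lambda f_2$. Write $f_k=(a_k,b_k)$. The five messages are
\begin{gather*}
x_0=a_2-b_1,\qquad x_1=a_3-a_1-b_1,\qquad x_2=b_3-a_2-b_2,\\
x_3=a_4-a_1-\lambda b_1,\qquad x_4=b_4-a_2-\lambda b_2.
\end{gather*}
Then $F_1=(x_1-x_0,\,x_2+x_0)$ and $F_2=(x_3-\lambda x_0,\,x_4+x_0)$. The rate is $5/2$, whereas $LK/(\Delta+M-1)=8/3$. For the parameters $(K,L,M,\Delta)=(10,6,3,3)$ of \cite[Example~1]{MU}, Theorem~\ref{thm:basic} lowers the rate from $12$ to $28/3$.
\end{example}

For $K\ge\Delta+M-1$, the rate \eqref{eq:basic} exceeds $LK/(\Delta M)$ by $L(1-\frac1\Delta)(1-\frac1M)$, an amount that does not decrease with $K$. Section~\ref{sec:conv} shows that this excess is unavoidable when $\Delta=L$. Our main theorem removes it as soon as there is one more user.

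\begin{thm}\label{thm:main}
Let $\Delta<L$ and $K\ge K_0$, where
\begin{equation}\label{eq:K0}
K_0=3\Big(12(\Delta+1)^2\big(M+\lceil\log_2(\Delta+1)\rceil\big)\Big)^3.
\end{equation}
Then the rate $LK/(\Delta M)$ is achievable over every field.
\end{thm}

The proof rests on two lemmas. Call a message \emph{light} if $|S_z|<M$. By Lemma~\ref{lem:split}(a), only light messages cost more than $|S_z|/M$. Call a set of messages a \emph{bundle} if their decoding vectors $c_{z,\ell}$, taken over all its messages $z$ and all $\ell\in T_z$, are linearly independent. The first lemma constructs a code with few light messages, and the second eliminates them.

\begin{lem}\label{lem:block}
Let $L=\Delta+1\ge3$, $p>M$, and $n\ge3L^2p$. There is an integer $B_0$ with $\binom n{p-1}\le B_0\le2\binom n{p-1}$ such that every $\D\in\F^{L\times n}$ has a relaxed scheme with $B=\Delta B_0$ and the following properties.
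\begin{enumerate}
\item[(i)] Every message has $|T_z|=\Delta$, and every $k\in[n]$ lies in $S_z$ for exactly $LB_0$ messages $z$.
\item[(ii)] At most $\Delta2^{M-p}\binom np$ messages are light.
\end{enumerate}
If $\D$ has no zero entry, then the following also hold.
\begin{enumerate}
\item[(iii)] The light messages can be partitioned into at most $ML^2n$ bundles, whose sizes do not depend on $\D$.
\item[(iv)] Let $h=\lceil\binom np/n\rceil$. For any list of at most $h$ sets of $\Delta$ users, there are distinct non-light messages having these user sets, whose decoding vectors are linearly independent modulo the span of the decoding vectors of all light messages.
\end{enumerate}
\end{lem}
\begin{proof}
Put $m=p-1$ and $\rho=L(L-2)$. Let $\Lambda$ be the exterior algebra of $\F^n$, with generators $e_1,\dots,e_n$, and put $d_\ell=\sum_kd_{\ell,k}e_k$.

\textit{Step 1: The output space.} Let $E_0$ be one-dimensional with generator $g_0$. For $j\in[m]$, let
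\[
E_j=\bigoplus_{t\in[\rho^{j-1}],\ o\in[L]}E_{j,t,o},\qquad\dim E_{j,t,o}=L-2,
\]
so that $\dim E_j=\rho^j$. In the left $\Lambda$-module $\Lambda\otimes(E_0\oplus\dots\oplus E_m)$, define
\[
P^j=\bigoplus_{j'=0}^{j}\Lambda^{j-j'}\otimes E_{j'},\qquad 0\le j\le m.
\]
The \emph{leading part} $\bar w$ of $w\in P^j$ is its component in $\Lambda^0\otimes E_j=E_j$. For now, the outputs $f_k$ are linear forms on $P^m$, a space of dimension
\[
B_0=\sum_{j=0}^m\rho^j\binom n{m-j}.
\]

For each user $\ell$ and each level $j$, we construct a list $g_{\ell,j,t}\in P^j$, $t\in[\rho^j]$, whose leading parts form a basis of $E_j$. At level $0$, every list consists of $g_0$. Suppose the lists at level $j-1$ are given. For each $t\in[\rho^{j-1}]$ and $o\in[L]$, choose $L-1$ \emph{shares} $w_{j,t,o,i}\in P^j$, $i\in[L]\setminus\{o\}$, as follows. All but one of them form a basis of $E_{j,t,o}$, and the last is determined by
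\begin{equation}\label{eq:shares}
\sum_{i\ne o}w_{j,t,o,i}=d_o\,g_{o,j-1,t}.
\end{equation}
We call $o$ the \emph{owner} of these shares. Their leading parts sum to zero, so any $L-2$ of the leading parts form a basis of $E_{j,t,o}$. For each $(t,o)$, user $\ell$ puts $L-2$ of the shares on its level-$j$ list. It takes those with $i\ne\ell$ if $\ell\ne o$, and any $L-2$ of them if $\ell=o$. This completes the recursion.

The summand $\Lambda^{m-j}\otimes E_j$ will be called level $j$ of $P^m$. If $g$ is on a level-$j$ list and $|J|=m-j$, then $e_Jg$ equals $e_J\otimes\bar g$ plus terms of lower levels. Hence, for each user $\ell$,
\begin{equation}\label{eq:basis}
\{e_J\,g_{\ell,j,t}:\ 0\le j\le m,\ t\in[\rho^j],\ |J|=m-j\}
\end{equation}
is a basis of $P^m$, and its members with $j\le j_0$ span levels $0,\dots,j_0$.

\textit{Step 2: Transmissions and decoding.} Let $\partial_k$ be contraction with the $k$-th coordinate form. Thus $\partial_ke_S=\pm e_{S\setminus\{k\}}$ for $k\in S$, and $\partial_ke_S=0$ otherwise. For $\alpha\in\Lambda^{p-j}$ and $w\in P^j$, put
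\[
x(\alpha,w)=\sum_{k=1}^nf_k\big((\partial_k\alpha)\,w\big).
\]
This is bilinear in $(\alpha,w)$, and $x(e_S,w)$ involves only the outputs indexed by $S$. We send the following messages, each with $S_z=S$.
\begin{itemize}
\item Level $0$: for $|S|=p$, the symbol $x(e_S,g_0)$ goes to all $L$ users. Step~3 will reduce this to $\Delta$ users.
\item Level $j\in[m]$: for $|S|=p-j$ and every $(t,o,i)$, the symbol $x(e_S,w_{j,t,o,i})$ goes to all users except $i$.
\end{itemize}
Let $g=g_{\ell,j,t}$ and $|J|=m-j$. The contraction identity $d_{\ell,k}e_J=\partial_k(d_\ell\wedge e_J)+d_\ell\wedge\partial_ke_J$ gives
\[
F_\ell(e_Jg)=x(d_\ell\wedge e_J,g)+(-1)^{|J|-1}x(e_J,d_\ell\,g),
\]
where the last term is absent if $j=m$. By \eqref{eq:shares},
\begin{equation}\label{eq:decode}
F_\ell(e_Jg)=\sum_{k\notin J}\pm d_{\ell,k}\,x(e_{J\cup\{k\}},g)\ \pm\sum_{i\ne\ell}x(e_J,w_{j+1,t,\ell,i}).
\end{equation}
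User $\ell$ receives every message on the right, because no share with $i=\ell$ is on its lists. It therefore obtains $F_\ell$ on the basis \eqref{eq:basis}.

\textit{Step 3: Counting.} At level $j\ge1$, a user receives the messages of $(L-1)^2\rho^{j-1}=\rho^j+\rho^{j-1}$ shares. The number of messages that it receives with a given $k$ in $S_z$ is thus
\[
\binom{n-1}m+\sum_{j=1}^m(\rho^j+\rho^{j-1})\binom{n-1}{m-j}=B_0
\]
by Pascal's rule.

Now run $\Delta$ copies of the construction, by taking $V=(P^m)^*\otimes U$ with $U=\{u\in\F^L:\sum_iu_i=0\}$. Each message becomes a vector $u\in U$. At levels $j\ge1$, send its $\Delta$ coordinates in a fixed basis of $U$ to the same users as before. At level $0$, send $u_i$ to all users except $i$, for each $i\in[L]$. With $\epsilon_i$ denoting the unit vectors of $\F^L$, user $\ell$ recovers
\begin{equation}\label{eq:U}
u=\sum_{i\ne\ell}u_i(\epsilon_i-\epsilon_\ell).
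\end{equation}
Every message now has $\Delta$ users, and every user receives $\Delta B_0$ messages with $k\in S_z$. Double counting gives (i).

For $1\le s\le p$, we have $\binom n{s-1}/\binom ns\le p/(n-p)\le1/(2L^2)$. Since $\rho\le L^2$, this gives the stated bounds on $B_0$. It also shows that level $j\ge1$ has at most $\Delta L^{2j}\binom n{p-j}\le\Delta2^{-j}\binom np$ messages. The light messages are those of the levels $j\ge p-M+1$, and summing over these levels gives (ii).

\textit{Step 4: Decoding vectors.} Assume that $\D$ has no zero entry. We first compute the decoding vectors before tensoring with $U$. Let $b_\ell(J,g)$ be the basis dual to \eqref{eq:basis}. If $g$ has level $j$, then $b_\ell(J,g)$ vanishes on the levels below $j$ and restricts to $e_J^*\otimes\lambda_{\ell,g}$ on level $j$. Here the $\lambda_{\ell,g}\in E_j^*$ are dual to the leading parts of the level-$j$ list of user $\ell$.

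Consider a message $x(e_S,w)$ with $w=w_{j,t,o,i}$. From \eqref{eq:decode}, its decoding vectors are as follows.
\begin{itemize}
\item For $\ell\notin\{o,i\}$, the vector is $\sum_{k\in S}\pm d_{\ell,k}b_\ell(S\setminus\{k\},w)$. It vanishes below level $j$, and on level $j$ it equals $\delta_\ell(S)\otimes\lambda_{\ell,w}$, where
\[
\delta_\ell(S)=\sum_{k\in S}\pm d_{\ell,k}\,e^*_{S\setminus\{k\}}\ne0.
\]
\item For the owner, the vector is $\pm b_o(S,g)$ with $g=g_{o,j-1,t}$, plus possibly terms that vanish below level $j$. It vanishes below level $j-1$, and on level $j-1$ it equals $\pm e_S^*\otimes\lambda_{o,g}$.
\end{itemize}
For $\ell\notin\{o,i\}$, the form $\lambda_{\ell,w}$ vanishes on all summands of $E_j$ other than $E_{j,t,o}$. On the basis $\{\bar w_{j,t,o,i'}:i'\notin\{o,i\}\}$ of that summand, it takes the value $-1$ at $i'=\ell$ and $0$ elsewhere, because the leading parts of the shares sum to zero. So, for fixed $(j,o,i)$, these forms are independent as $(t,\ell)$ varies.

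Following \cite{GS}, define the \emph{residue} of $S$ as $\sum_{k\in S}k\bmod n$. Two distinct sets of the same size $s$ and the same residue have no common subset of size $s-1$. Their vectors $\delta_\ell(S)$ therefore have disjoint supports, whichever users $\ell$ are chosen.

Group the light messages by $(j,o,i)$ and by the residue of $S$. This gives at most $ML^2n$ groups, of sizes independent of $\D$. Take a linear relation among the decoding vectors of one group. On level $j-1$, only the owner's vectors survive, and they are independent as $(S,t)$ varies. Their coefficients are therefore zero. On level $j$, the remaining vectors $\delta_\ell(S)\otimes\lambda_{\ell,w}$ are independent by the two preceding paragraphs. Each group is thus a bundle, and it remains one after tensoring with a basis of $U$. This proves (iii).

For (iv), some residue is shared by at least $h$ sets of size $p$. Assign a different such set $S$ to each entry $[L]\setminus\{i\}$ of the given list, and select coordinate $u_i$ of the level-$0$ message of $S$. This message is not light. By \eqref{eq:decode} and \eqref{eq:U}, its decoding vectors restrict on level $0$ to $\delta_\ell(S)\otimes(\epsilon_i-\epsilon_\ell)$, $\ell\ne i$. For one $S$, these are independent because the vectors $\epsilon_i-\epsilon_\ell$ are. For different $S$, they have disjoint supports. Finally, every light message has level $j\ge p-M+1\ge2$, so its decoding vectors vanish on level $0$. This proves (iv).
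\end{proof}

Two messages with the same users and the same decoding vectors can be replaced by their sum. The next lemma creates such coincidences by changing the basis of $V$ separately in each block of columns.

\begin{lem}\label{lem:merge}
Let the columns of $\D$ be partitioned into blocks, each with a relaxed scheme on the same space $V$. Let $Y_\beta$ be the span of the decoding vectors of the light messages of block $\beta$. Assume the following.
\begin{enumerate}
\item[(a)] The light messages of each block are partitioned into bundles, and the bundles of one block are assigned to distinct other blocks.
\item[(b)] Each light message $z$ has a \emph{host} $z'$, which is a non-light message with $T_{z'}=T_z$ in the block assigned to its bundle. Distinct light messages have distinct hosts.
\item[(c)] In each block $\beta$, the decoding vectors of the hosts are linearly independent modulo $Y_\beta$.
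\end{enumerate}
Then $\D$ has a relaxed scheme in which each pair $(z,z')$ is replaced by one message with index set $S_z\cup S_{z'}$ and user set $T_z$, while all other messages keep their sets.
\end{lem}
\begin{proof}
Let $\Phi_\beta$ be invertible linear maps on $V$. In block $\beta$, replace $c_{z,\ell}$ by $\Phi_\beta c_{z,\ell}$ and $a_{z,k}$ by $a_{z,k}\circ\Phi_\beta^{-1}$. The block still delivers $\sum_{k\in\beta}d_{\ell,k}f_k$ to user $\ell$, and the sum over all blocks is $F_\ell$. It suffices to choose the maps so that
\begin{equation}\label{eq:align}
\Phi_\beta\,c_{z,\ell}=\Phi_{\beta'}\,c_{z',\ell}\qquad(\ell\in T_z)
\end{equation}
whenever $z$ in block $\beta$ has its host $z'$ in block $\beta'$. The users then need only $x_z+x_{z'}$.

The tuples $(\Phi_\beta)$ of arbitrary linear maps that satisfy \eqref{eq:align} form a vector space $\Omega$. We claim that, for each block $\gamma$, some tuple in $\Omega$ has $\Phi_\gamma=\mathrm{id}$. Set $\Phi_\gamma=\mathrm{id}$ and define the other maps in two rounds.

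In the first round, define each $\Phi_\beta$, $\beta\ne\gamma$, on $Y_\beta$. At most one bundle of $\beta$ is assigned to $\gamma$. Its decoding vectors are independent, so we can map them to the corresponding vectors of their hosts and extend linearly to $Y_\beta$. All equations \eqref{eq:align} with $\beta'=\gamma$ now hold, and the left side of every equation is fixed.

In the second round, for each $\beta'\ne\gamma$, use \eqref{eq:align} to define $\Phi_{\beta'}$ on the decoding vectors of the hosts in $\beta'$. By (b) and (c), these values are consistent with each other and with the first round. Extend each map arbitrarily to $V$. This proves the claim.

Consequently, each $\det\Phi_\gamma$ is a nonzero polynomial on $\Omega$. Their product is a nonzero polynomial and $\F$ is infinite, so some tuple in $\Omega$ consists of invertible maps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
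If $\Delta=1$ or $M=1$, then \eqref{eq:basic} already equals $LK/(\Delta M)$. Otherwise, by Lemma~\ref{lem:split}(b), we may assume that $L=\Delta+1\ge3$ and $M\ge2$. Put
\[
\mu=M+\lceil\log_2L\rceil,\qquad p=4\mu,\qquad n=3L^2p,
\]
so that $K\ge3n^3$. Let $K'$ be the number of columns of $\D$ that contain a zero.

\textit{Case 1: $K'\ge L^3M$.} Partition these $K'$ columns into $L$ classes, so that the columns in class $i$ vanish in row $i$. Each class concerns only $\Delta$ users, so Theorem~\ref{thm:basic} serves all classes at a total rate of at most $L\Delta+K'/M$. It serves the other columns at rate at most $L+L(K-K')/(\Delta M)$. After repeating the schemes to equalize their lengths, the overall rate is at most
\[
\frac{LK}{\Delta M}+L^2-\frac{K'}{\Delta M}\le\frac{LK}{\Delta M}.
\]

\textit{Case 2: $K'<L^3M$.} Form as many \emph{large blocks} of $n$ columns without zeros as possible, say $\Gamma$ of them. Make every remaining column a block by itself. There are fewer than $L^3M+n\le Ln/2$ single columns, and hence $\Gamma\ge2n^2$. Give each large block the scheme of Lemma~\ref{lem:block}, with $B=\Delta B_0$.

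For a single column with entries $\theta_1,\dots,\theta_L$, we first give a scheme with $L$ messages for an output $u\in U$.
\begin{itemize}
\item If no $\theta_\ell$ is zero, send $u_i$ to all users except $i$. By \eqref{eq:U}, the decoding vectors are $\theta_\ell(\epsilon_i-\epsilon_\ell)$, $\ell\ne i$.
\item If $\theta_{i_0}=0$, let $T=[L]\setminus\{i_0\}$ and write $u=\sum_{t\in T}\xi_t\eta_t$ in a basis $(\eta_t)_{t\in T}$ of $U$. Choose $\tau\notin\{0,-\theta_1,\dots,-\theta_L\}$. Send each $\xi_t$ to $T$, with decoding vectors $\theta_\ell\eta_t+\tau\eta_\ell$. Also send $-\sum_t\xi_t$ to $T$, with decoding vectors $\tau\eta_\ell$. User $\ell\in T$ obtains $\theta_\ell u$.
\end{itemize}
In both cases, each message has $\Delta$ independent decoding vectors. Taking $B_0$ copies gives a scheme with $B=\Delta B_0$ and $LB_0$ messages. They are all light, and they form $L$ bundles of size $B_0$. We identify the output spaces of all blocks, which have the same dimension.

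We next assign the bundles. Since $M\ge2$ and $\mu\le ML$,
\[
2^{p-M}\ge8^ML^4\ge24ML^4\ge24\Delta L^2\mu=2\Delta n.
\]
By Lemma~\ref{lem:block}(ii), a large block therefore has at most $h/2$ light messages. Number the large blocks modulo $\Gamma$, and number their bundles $1,2,\dots$ in the same way in every block. Assign bundle $b$ of block $\beta$ to block $\beta+b$. As $b\le ML^2n<\Gamma$, the bundles of one block go to distinct other blocks. Each large block receives one bundle of each number, and hence at most $\lfloor h/2\rfloor$ messages.

For the single columns, note that $B_0\le2\binom n{p-1}\le4p\binom np/n\le4ph$. Cut each of their bundles into at most $8p$ bundles of size at most $\lceil h/2\rceil$. In total this gives at most $8pL\cdot Ln/2=4n^2/3\le\Gamma$ bundles, which we assign to distinct large blocks.

Each large block has now received at most $h$ messages, so Lemma~\ref{lem:block}(iv) supplies their hosts. Lemma~\ref{lem:merge} then gives a relaxed scheme for $\D$ without light messages. Merged messages come from disjoint blocks, so every $k\in[K]$ still lies in exactly $LB_0$ of the sets $S_z$. By Lemma~\ref{lem:split}(a), the rate is
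\[
\frac1{\Delta B_0}\sum_z\frac{|S_z|}M=\frac{KLB_0}{\Delta B_0M}=\frac{LK}{\Delta M}.\qedhere
\]
\end{proof}

Without merging, a much smaller library already gives an exponentially small gap.

\begin{cor}\label{cor:gap}
Let $2\le\Delta<L$ and $p=\lfloor K/(3(\Delta+1)^2)\rfloor>M$. Then the rate $(1+2^{M-p})LK/(\Delta M)$ is achievable over every field.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:split}(b), take $L=\Delta+1$. Apply Lemma~\ref{lem:block}(i),(ii) with $n=K$, and then Lemma~\ref{lem:split}(a). The rate exceeds $LK/(\Delta M)$ by at most $2^{M-p}\binom Kp/\binom K{p-1}\le2^{M-p}K/M$.
\end{proof}

\begin{rem}
These schemes optimize the rate alone. For $\Delta,M\ge2$, the block code used in Theorem~\ref{thm:main} has a number of subpackets at least exponential in $M$. It also uses far more servers than the scheme of \cite{MU}, and thus more total computation, although each server respects the budgets $M$ and $\Delta$.
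\end{rem}

\section{Converse}\label{sec:conv}
We now show that Theorem~\ref{thm:main} is optimal, and that Theorem~\ref{thm:basic} is optimal for $\Delta=L\le K$.

\begin{thm}\label{thm:conv}
If $\D$ has no zero entry, then $R^*_{\D}\ge LK/(\Delta M)$. Moreover, for $L\le K$ and every $\Delta$,
\begin{equation}\label{eq:conv}
\Rs(K,L,M,\Delta)\ge\max\Big\{L,\ L-1+\frac{K-L+1}M\Big\}.
\end{equation}
\end{thm}
\begin{proof}
Over $\F_q$, let the $f_k$ be independent and uniform, and let $H$ denote entropy to base $q$. For a linear scheme over an infinite field, let $H$ denote the rank of a family of linear forms in the outputs, with $H(X\mid Y)=H(X,Y)-H(Y)$. In both cases the chain rule holds, and conditioning does not increase $H$. Write $f_{-k}$ for all outputs other than $f_k$.

If $d_{\ell,k}\ne0$, the transmissions received by user $\ell$, together with $f_{-k}$, determine $f_k$. A transmission with $k\notin S_z$ is a function of $f_{-k}$. Hence
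\[
B\le\sum_{z:\ \ell\in T_z,\ k\in S_z}r_z.
\]
Summing over all $(\ell,k)$ gives $LKB\le\Delta M\sum_zr_z$, which is the first claim.

For \eqref{eq:conv}, take $F_\ell=f_\ell$ for $\ell<L$ and $F_L=\sum_{k\ge L}f_k$. Put $X=(x_1,\dots,x_N)$ and $Y=(f_1,\dots,f_{L-1})$. The requests are independent and are determined by $X$, so $H(X)\ge LB$ and $H(X)=(L-1)B+H(X\mid Y)$. For $k\ge L$, the pair $(X,f_{-k})$ determines $f_k$, and $f_{-k}$ includes $Y$. Therefore
\[
B\le H(X\mid f_{-k})\le\sum_{z:\,k\in S_z}H(x_z\mid x_1,\dots,x_{z-1},Y).
\]
Sum this over $k\ge L$. Each $z$ occurs at most $M$ times, so $(K-L+1)B\le M\,H(X\mid Y)$. Since $\sum_zr_z\ge H(X)$, the bound follows.
\end{proof}

\begin{cor}[Exact rate]\label{cor:exact}
Over every field, with $K_0$ as in \eqref{eq:K0},
\[
\Rs(K,L,M,\Delta)=
\begin{cases}
\dfrac{LK}{\Delta M}, & \Delta<L\text{ and }K\ge K_0,\\[2ex]
\max\Big\{L,\ L-1+\dfrac{K-L+1}M\Big\}, & \Delta=L\le K.
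\end{cases}
\]
In the first case, $R^*_{\D}=LK/(\Delta M)$ for every $\D$ without zero entries.
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:basic}, \ref{thm:main}, and \ref{thm:conv}.
\end{proof}

\begin{rem}
Let $\F=\mathbb R$, $\Delta<L$, and $K\ge K_0$, and assume the divisibility conditions of \cite{MU}. Then subpacketization divides the optimal rate by exactly $\Delta M/(\Delta+M-1)$. This factor exceeds $1$ whenever $\Delta,M\ge2$, and it is always larger than $\min\{\Delta,M\}/2$.
\end{rem}

The demand used for \eqref{eq:conv} is sparse. For linear schemes, the same bound holds for Reed--Solomon demands.

\begin{thm}
Let $L\le K$, let $\alpha_1,\dots,\alpha_K\in\F$ be distinct, and let $d_{\ell,k}=\alpha_k^{\ell-1}$. Every linear scheme for $\D$ has rate $R\ge L-1+(K-L+1)/M$.
\end{thm}
\begin{proof}
Enlarge every $S_z$ to size $M$. Let $Z=\F^{RB}$ have one coordinate per message, and let $Z_k$ be the subspace of coordinates $z$ with $k\in S_z$. The encoders $A_k:V\to Z_k$ and the joint decoder $C:Z\to V^L$ satisfy $CA_kf=(\alpha_k^{\ell-1}f)_{\ell\in[L]}$. Thus each $A_k$ is injective, and $C$ is surjective because $\D$ has rank $L$. On the space $\bigoplus_kZ_k$, of dimension $MRB$, define
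\[
\Psi(\zeta_1,\dots,\zeta_K)=\Big(C\sum_k\alpha_k^{i-1}\zeta_k\Big)_{i\in[M]}.
\]
Before $C$ is applied, this map acts on each message coordinate by an invertible $M\times M$ Vandermonde matrix. Hence $\Psi$ has rank $LMB$. On the $KB$-dimensional subspace given by $\zeta_k=A_kf_k$, every component of $\Psi$ is one of the $L+M-1$ sums $\sum_k\alpha_k^sf_k$, $0\le s\le L+M-2$. It follows that $LMB\le(L+M-1)B+(MRB-KB)$, which rearranges to the claim.
\end{proof}

\begin{rem}
For $\Delta<L$ and $K<K_0$, we do not determine the exact rate in general. When $L\le K$, Theorems~\ref{thm:basic} and~\ref{thm:conv} locate it within a factor of $2$. The hypothesis on $K$ in Theorem~\ref{thm:main} cannot be dropped. For $L=\Delta+1\le K$, the second term of \eqref{eq:conv} equals
\[
\frac{LK}{\Delta M}+\frac{\Delta^2(M-1)-K}{\Delta M},
\]
so the cut-set bound is not attained when $K<\Delta^2(M-1)$. By Corollary~\ref{cor:gap}, the gap decays exponentially once $K$ passes a constant multiple of $\Delta^2M$. Whether it is exactly zero from that scale onward remains open.
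\end{rem}

\end{document}
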